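\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\C}{\mathcal C}
\newcommand{\low}{\mu_{\rm low}}
\newcommand{\up}{\mu_{\rm up}}
\DeclareMathOperator{\gk}{gk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trk}{trk}
\DeclareMathOperator{\im}{im}

\title{The Exact Range of the Structural Controllability Index\\ for Given Linking Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the structural controllability index (SCOI) of a structured system with independent free parameters and $m$ inputs, which need not be structurally controllable. Let $h\ge1$ be the generic dimension of the controllable subspace, and $d_k$ the maximum size of a linking in the $k$-layer dynamic graph. We prove that the SCOI is at most the largest $q$ with $d_{\lceil q/2\rceil}+\lfloor q/2\rfloor\le h$. One minimum cost flow computes this bound. Applied to single-input subsystems, it gives the cactus bound of Zhang, Cheng, Luo and Xia; applied to the whole system, it can be smaller by an unbounded factor. The bound is optimal for every sequence $(d_k)$: each integer between the known linking lower bound and the new upper bound is the SCOI of some system with that sequence. In particular, the worst ratio of the SCOI to its lower bound is exactly $2m/(m+1)$. We also settle a case left open by Poljak in 1992: there is an $n$-state pattern whose generic $k$-step reachable dimension is larger with time-varying than with constant parameters if and only if $3\le k\le 2n/3-1$. Dual statements hold for observability.
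\end{abstract}

\section{Introduction}

Controllability tells which states a system can reach, and the controllability index tells how long this takes. For the system
\begin{equation}\label{plant}
x(t+1)=\tilde Ax(t)+\tilde Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,
\end{equation}
the states reachable from the origin in $k$ steps form the column space of $\C_k(\tilde A,\tilde B)=[\tilde B,\tilde A\tilde B,\dots,\tilde A^{k-1}\tilde B]$. The index is the first $k$ after which this space stops growing \cite{chen}. Suppose that only the zero pattern $(A,B)$ of $(\tilde A,\tilde B)$ is known. Almost all systems with this pattern share one index $\mu(A,B)$, called the structural controllability index (SCOI) \cite{mortazavian,zhang}.

Graph-theoretic methods for finding the SCOI were proposed in \cite{sueur,pequito}, but Zhang, Cheng, Luo and Xia \cite{zhang} gave counter-examples to both. Their main theorem bounds $\mu(A,B)$ from above by splitting the system into single-input pieces called cactus structures, and it is exact when $m=1$. They also gave an efficiently computable lower bound $\low$, based on linkings in the dynamic graph, and supported its accuracy by simulations. No guarantee on the error of either bound is given there for $m\ge2$. Recent work on input design \cite{han} still names the lack of an exact characterization as its main obstacle.

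The closest earlier study of this error is due to Poljak \cite{poljak92}. Linkings measure what can be reached when the free parameters may change at every step. Poljak showed that constant parameters reach the same generic dimension in $k$ steps if $k=2$, if $k=n$, or if $m=1$. He showed that a gap can occur for $2<k\le n/2$, and left the range $n/2<k<n$ open. For generic matrix pencils, Iwata and Shimizu \cite{iwata} characterized the sum of the minimal indices, whereas the SCOI is a largest minimal index.

In this note, we determine exactly what the maximum linking sizes imply about the SCOI. Theorem~\ref{main} gives an upper bound $\up$ in terms of these sizes, and extends the main theorem of \cite{zhang} from single-input pieces to pieces with any number of inputs. Taking the whole system as one piece removes the search for a good splitting, and gives
\[
\low\le\mu(A,B)\le\up\le\frac{2m}{m+1}\,\low .
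\]
In contrast, the best cactus bound can exceed the SCOI by a factor of order $\log m$. Theorem~\ref{tight} shows that, for every pair with $B\ne0$, each integer in $[\low,\up]$ is the SCOI of a pair with the same linking sizes. We deduce a necessary and sufficient condition for these sizes to determine the SCOI, and the answer to Poljak's question.

Structural controllability is not assumed anywhere, and transposition carries the results over to the structural observability index. We do not obtain a deterministic polynomial-time algorithm for the exact SCOI of an arbitrary pair.

\section{Preliminaries}

Write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. ``Disjoint'' always refers to vertices. Throughout, $A$ and $B\neq 0$ are structured matrices of sizes $n\times n$ and $n\times m$: each entry is either zero or a free parameter, and the parameters are independent. With $\gk$ denoting generic rank, put
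\[
r_k=\gk\C_k(A,B),\qquad h=r_n .
\]
The sequence $r_k$ increases strictly until it reaches $h$ and is constant afterwards. Thus $\mu(A,B)=\min\{k:r_k=h\}$.

The digraph $\G(A,B)$ has state nodes $X=\{x_1,\dots,x_n\}$ and input nodes $U=\{u_1,\dots,u_m\}$, with an edge $(x_j,x_i)$ when $A_{ij}\ne0$ and an edge $(u_j,x_i)$ when $B_{ij}\ne0$. A \emph{stem} is a simple path from an input node to a state node. The \emph{dynamic graph} $\D_k$ has a copy $x_i^l,u_j^l$ of each node in each layer $l\in[k]$. Its edges are $(x_j^{l+1},x_i^l)$ for $A_{ij}\neq0$ and $(u_j^l,x_i^l)$ for $B_{ij}\ne0$. A \emph{linking} is a set of disjoint paths from input copies to $\{x_1^1,\dots,x_n^1\}$. Let $d_k$ be the maximum number of paths in a linking of $\D_k$, and let $d_0=0$. This is also the generic dimension of the $k$-step reachable space when the parameters are chosen independently at each step \cite{poljak92}.

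\begin{lemma}[\cite{murota-poljak,poljak90}]\label{known}
We have $r_k\le d_k$ for every $k\ge1$, and $d_n=h$.
\end{lemma}

The lower bound of \cite{zhang} is $\low=\min\{k:d_k=h\}\le\mu(A,B)$.

We next express $r_k$ and $d_k$ through one matrix. Let $E$ be a diagonal matrix of $n$ new parameters, and let $\F$ be the field of rational functions over $\Q$ in the parameters of $E,A,B$. For indeterminates $\xi,\eta$, set
\[
M=[\,\xi E+\eta A,\ B\,].
\]
Its rows are indexed by $[n]$ and its columns by $X\cup U$. Each parameter $p_\tau$ occurs in exactly one \emph{term} $p_\tau\phi_\tau$ of $M$, where $\phi_\tau\in\{\xi,\eta,1\}$. We denote the row of this term by $i(\tau)$ and its column by $a(\tau)$. Put $w_a=1$ for $a\in X$ and $w_a=0$ for $a\in U$, so that $\deg\phi_\tau=w_{a(\tau)}$.

Let $H_d$ be the space of homogeneous forms of degree $d$ in $\F[\xi,\eta]$, with $H_{-1}=0$. For $W\subseteq X\cup U$, let $M^W$ consist of the columns in $W$. For $k\ge1$, multiplication by $M^W$ is a linear map
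\[
T_k^W:\ V_k^W\to H_{k-1}^n,\qquad V_k^W=\bigoplus_{a\in W}H_{k-1-w_a},\qquad \dim V_k^W=k|W|-|W\cap X|.
\]
We omit $W$ when $W=X\cup U$. Write $T_k^W$ as a matrix in the monomial bases. Its \emph{term rank} $\trk T_k^W$ is the maximum size of a matching between rows and columns along nonzero entries. As a function of the set of columns, term rank is a matroid rank function \cite{murota}.

\begin{lemma}\label{toeplitz}
For $k\ge1$, $\rank T_k=n(k-1)+r_k$ and $\trk T_k=n(k-1)+d_k$. Moreover, for each $W$, the sequence $(\trk T_k^W)_{k\ge1}$ is concave.
\end{lemma}

\begin{proof}
Write an element of $V_k$ as
$\big(\sum_{l=2}^k \mathbf x^l\xi^{l-2}\eta^{k-l},\ \sum_{l=1}^k\mathbf u^l\xi^{l-1}\eta^{k-l}\big)$.
The coefficient of $\xi^{l-1}\eta^{k-l}$ in its image is
\begin{equation}\label{coeff}
E\mathbf x^l+A\mathbf x^{l+1}+B\mathbf u^l,\qquad l\in[k],
\end{equation}
where $\mathbf x^1=\mathbf x^{k+1}=0$. Eliminating the $\mathbf x^l$ identifies $\ker T_k$ with $\ker\C_k(-E^{-1}A,-E^{-1}B)$. The nonzero entries of this pair are algebraically independent, so the kernel has dimension $mk-r_k$. This gives the first formula.

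By (\ref{coeff}), the rows of $T_k$ can be named $x_i^l$ $(l\ge1)$ and the columns $x_i^l$ $(l\ge2)$ and $u_j^l$. The nonzero entries then correspond to the edges of $\D_k$, from column to row, and to the pairs of a column and a row with the same name. A linking of size $d$ gives a matching of size $n(k-1)+d$: use its edges, and match each unused state column to the row of the same name. Conversely, the state columns are independent in the matroid, so some maximum matching covers all of them. Start at a matched input column, and move alternately from a column to its matched row and from a row to the column of the same name. These walks follow edges of $\D_k$, are disjoint, and end in layer $1$. This gives the second formula.

Let $k\ge2$. Each column of $T_{k+1}^W$ belongs to a monomial divisible by $\xi$ or by $\eta$. Up to zero rows, each of these two sets of columns forms a copy of $T_k^W$, and their intersection forms a copy of $T_{k-1}^W$. Submodularity gives $\trk T_{k+1}^W+\trk T_{k-1}^W\le2\trk T_k^W$.
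\end{proof}

At most $d_1\le m$ paths of a linking start in any one layer, so $d_2\le2d_1$. Together with Lemma~\ref{toeplitz}, this shows that $(d_k)_{k\ge0}$ is concave. It is also nondecreasing, integral and at most $n$, hence constant for $k\ge n$. Therefore there are unique integers $\nu_1\ge\dots\ge\nu_m\ge0$, which we call the \emph{linking indices}, such that
\begin{equation}\label{nu}
d_k=\sum_{i=1}^m\min\{k,\nu_i\}\quad\text{for all }k\ge0 .
\end{equation}
They satisfy $\nu_1=\low$ and $\sum_i\nu_i=h$. We set $\nu_2=0$ if $m=1$.

We shall also use the following form of the predictable-degree property of column-reduced polynomial bases. The weighted version follows from the usual one by multiplying coordinate $a$ by $z^{\omega_a}$.

\begin{lemma}[\cite{forney}, {\cite[Sec.~6.3]{kailath}}]\label{reduced}
Fix integers $\omega_a\ge0$, and define the degree of a polynomial vector $v$ as $\max_a(\deg v_a+\omega_a)$. For every submodule of $\F[z]^N$ of rank $j$, there are integers $q_1,\dots,q_j\ge0$ such that, for all $k\ge1$, its elements of degree less than $k$ form a space of dimension $\sum_{i=1}^j(k-q_i)_+$.
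\end{lemma}

\section{The cactus bound revisited and a new upper bound}

This section recalls the cactus bound and then extends it to pieces with several inputs. In the terminology of \cite{zhang}, a \emph{cactus structure} is built from a stem by repeatedly attaching a disjoint cycle through a path leading to that cycle. It \emph{essentially covers} the state nodes of its stem and cycles. A family of disjoint cactus structures is \emph{maximum} if it essentially covers as many nodes as possible, and this number equals $h$ \cite{poljak90}.

\begin{lemma}[{\cite[Theorem~1]{zhang}}]\label{cactus}
If no member of some maximum cactus structure family essentially covers more than $k$ state nodes, then $\mu(A,B)\le k$. If $m=1$, then $\mu(A,B)=h$.
\end{lemma}

Define
\begin{equation}\label{def-up}
\up=\up(A,B)=\max\big\{q\ge1:\ d_{\lceil q/2\rceil}+\lfloor q/2\rfloor\le h\big\}.
\end{equation}
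The left side of the inequality in (\ref{def-up}) is nondecreasing in $q$. Hence, by (\ref{nu}), an integer $q\ge1$ satisfies $q\le\up$ if and only if
\begin{equation}\label{up-nu}
\sum_{i=1}^m\big(\nu_i-\lceil q/2\rceil\big)_+\ge\lfloor q/2\rfloor .
\end{equation}

\begin{theorem}\label{main}
Every structured pair $(A,B)$ with $m$ inputs and $B\ne0$ satisfies
\begin{equation}\label{main-eq}
\low\le\mu(A,B)\le\up\le\frac{2m}{m+1}\,\low .
\end{equation}
More generally, let $\G(A_1,B_1),\dots,\G(A_p,B_p)$, with all $B_i\neq0$, be disjoint subgraphs of $\G(A,B)$ whose controllable subspaces have generic dimensions summing to $h$. Then
\begin{equation}\label{pieces}
\mu(A,B)\le\max_{i\in[p]}\up(A_i,B_i).
\end{equation}
\end{theorem}

For a single input, (\ref{nu}) and (\ref{main-eq}) give $\low=\up=h$. Lemma~\ref{cactus} is therefore the special case of Theorem~\ref{main} in which the pieces are cactus structures. The theorem rests on the following comparison of $r_\ell$ with linking sizes at about half the horizon.

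\begin{proposition}\label{key}
For all $\ell\ge1$ and $1\le k\le\lfloor\ell/2\rfloor+1$,
\begin{equation}\label{key-eq}
r_\ell\ \ge\ d_k+(\ell-k)(r_{\ell+1}-r_\ell).
\end{equation}
\end{proposition}

To prove it, we pass from forms to polynomials in one variable. For a nonzero $\kappa\in\Q$, the substitution
\begin{equation}\label{subst}
\xi=z,\qquad\eta=1+\kappa z
\end{equation}
respects products and identifies $H_d$ with the polynomials of degree at most $d$ in $\F[z]$. A form $g\in H_d$ keeps the degree $d$ exactly when $g(1,\kappa)\ne0$. The matrix $M$ becomes a polynomial matrix of rank $n$.

Let $\partial_\tau$ denote the derivative with respect to $p_\tau$. It acts on the coefficients of a polynomial in $z$, so it does not increase degrees. With $e_i$ the $i$th unit vector, differentiation gives
\begin{equation}\label{deriv}
Mv=0\quad\Longrightarrow\quad\phi_\tau v_{a(\tau)}\,e_{i(\tau)}=-M\,\partial_\tau v .
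\end{equation}
This is the usual first-order condition at a matrix of maximum rank, as in \cite{flanders}. Our use of it is modelled on the Grauert--M\"ulich theorem for vector bundles \cite{oss}, where a gap in a generic splitting type forces a subsheaf.

We need one lemma on sets of columns. Its large-$k$ part is close to the results of \cite{iwata}, and the passage from dual variables to a cover follows the method of \cite{reissig}.

\begin{lemma}\label{columns}
Make the substitution (\ref{subst}). Let $W\subseteq X\cup U$, and put $\rho=\rank M^W$, $I=M^W\F[z]^W$ and $I_l=I\cap H_{l-1}^n$. Then
\[
\trk T_k^W-\rho k\ \le\ \dim I_\ell-\rho\ell\qquad\text{for all }k,\ell\ge1 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{reduced}, the right side is nonincreasing in $\ell$. The left side is concave in $k$ by Lemma~\ref{toeplitz}. It is bounded below, since $\rho$ independent columns of $M^W$ give $\rank T_k^W\ge\rho(k-1)$. Hence it is nondecreasing. It thus suffices to prove that $\trk T_k^W\le\dim I_k$ for all large $k$.

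Let $S\subseteq W$ be the union of the supports of the vectors in $\ker M^W$. Then $M$ maps $V_k^{W\setminus S}$ injectively into $I_k$, and the image meets $I'=M^S\F[z]^S$ only in $0$. With $I'_k=I'\cap H_{k-1}^n$, we get
\[
\dim I_k\ge\dim I'_k+\dim V_k^{W\setminus S},\qquad
\trk T_k^W\le\trk T_k^S+\dim V_k^{W\setminus S}.
\]
So it is enough to show that $\trk T_k^S\le\dim I'_k$ for large $k$. Let $R$ be the set of nonzero rows of $M^S$, and let $M'$ be the $R\times S$ submatrix. We may assume $R\ne\emptyset$.

The matrix $M'$ has full row rank. Indeed, let $\lambda M'=0$ and $i\in R$. Choose a term $\tau$ of $M'$ in row $i$, and a kernel vector $v$ supported in $S$ with $v_{a(\tau)}\ne0$. As $\partial_\tau v$ is also supported in $S$, multiplying (\ref{deriv}) by $\lambda$ gives $\lambda_i=0$.

Call a set of terms of $M'$ an \emph{assignment} if it has exactly one term in each row and at most one in each column. Assignments exist because $M'$ has full row rank. Let $n_\xi$ be the least number of terms with $\phi_\tau=\xi$ in an assignment, and define $n_\eta$ likewise. We show that, for large $k$,
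\begin{equation}\label{sandwich}
\trk T_k^S\ \le\ k|R|-n_\xi-n_\eta\ \le\ \dim I'_k .
\end{equation}

Let $g$ be the greatest common divisor of the maximal minors of $M'$, as polynomials over $\Q$ in $z$ and the parameters. By Gauss's lemma, it is also their greatest common divisor in $\F[z]$. Each column $a\in S$ depends linearly on the other columns of $M'$, so some nonzero maximal minor avoids $a$. Hence $g$ involves no parameter of column $a$, and therefore $g\in\Q[z]$. Each assignment contributes its own monomial $\prod p_\tau$ to a maximal minor, with coefficient $\pm\prod\phi_\tau$, and $g$ divides all these coefficients. Since $z$ and $1+\kappa z$ are coprime, $\deg g\le n_\xi+n_\eta$. By the Smith form, $I'$ has codimension $\deg g$ in $\F[z]^R$. This proves the right inequality in (\ref{sandwich}).

By duality for the assignment problem, there are integers $\alpha_i$ $(i\in R)$ and $\alpha'_a\ge0$ $(a\in S)$ with
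\[
\alpha_{i(\tau)}\le\alpha'_{a(\tau)}+\deg_\xi\phi_\tau\ \text{ for all terms $\tau$ of $M'$},\qquad
\sum_i\alpha_i-\sum_a\alpha'_a=n_\xi .
\]
Optimality forces $\alpha_i\ge0$. Choose $\beta_i,\beta'_a$ in the same way for $\eta$. In $T_k^S$, mark the rows $(i,\psi)$, $i\in R$, whose monomial $\psi$ is divisible by $\xi^{\alpha_i}\eta^{\beta_i}$. Also mark the columns $(a,\psi)$ whose monomial is not divisible by $\xi^{\alpha'_a}\eta^{\beta'_a}$. By the dual inequalities, every nonzero entry in an unmarked column lies in a marked row. For large $k$, the number of marked rows and columns is
\[
\sum_i(k-\alpha_i-\beta_i)+\sum_a(\alpha'_a+\beta'_a)=k|R|-n_\xi-n_\eta .
\]
This proves the left inequality in (\ref{sandwich}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{key}]
Put $\theta=\lfloor\ell/2\rfloor$, so that $k\le\theta+1\le\ell$. Let $Y$ be the space of linear functionals $y=(y_1,\dots,y_n)$ on $H_{\ell-1}^n$ that vanish on $\im T_\ell$. For each row $i$, define the subspace
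\[
J_i=\{f\in H_\theta:\ y_i(fH_{\ell-1-\theta})=0\text{ for all }y\in Y\}.
\]
Let $W$ be the set of columns $a$ for which there is a nonzero $f_a\in H_{\theta-w_a}$ with
\begin{equation}\label{def-W}
\phi_\tau f_a\in J_{i(\tau)}\quad\text{for every term $\tau$ in column $a$},
\end{equation}
and let $Z=(X\cup U)\setminus W$.

\smallskip\noindent\emph{Step 1: extending the functionals.}
Suppose $J_i\ne0$. Let $g_i$ be the greatest common divisor of the forms in $J_i$, and put $\theta'=\theta-\deg g_i$. We claim that
\begin{equation}\label{gcd}
y_i(g_iH_{\ell-1-\deg g_i})=0\quad\text{for all }y\in Y .
\end{equation}
If $\theta'=0$, then $g_i\in J_i$ and the claim is clear. Otherwise, since $\F$ is infinite, $J_i/g_i$ contains two coprime forms of degree $\theta'$. Their Sylvester matrix is nonsingular, so the ideal they generate contains every form of degree at least $2\theta'-1$. As $\ell\ge2\theta$, we have $\ell-1-\deg g_i\ge2\theta'-1$. Hence $g_iH_{\ell-1-\deg g_i}$ is spanned by $J_iH_{\ell-1-\theta}$, which proves (\ref{gcd}).

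Choose a nonzero $\kappa\in\Q$ with $g_i(1,\kappa)\ne0$ whenever $J_i\ne0$. Make the substitution (\ref{subst}), and define $\rho,I,I_l$ as in Lemma~\ref{columns}. Fix $y\in Y$. If $J_i\neq0$, then $g_i$ keeps its degree, so (\ref{gcd}) says that $y_i$ vanishes on all multiples of $g_i$ of degree less than $\ell$. We can thus extend $y_i$ to a functional on $\F[z]$ that vanishes on $g_i\F[z]$. If $J_i=0$, extend $y_i$ arbitrarily. Call the resulting functional on $\F[z]^n$ $\hat y$.

We claim that $\hat y(I)=0$. Let $a\in W$ and $f\in\F[z]$, and let $M_a$ be column $a$ of $M$. Divide $f=f_af'+f''$ with $\deg f''<\deg f_a\le\ell-1-w_a$. By (\ref{def-W}), $g_{i(\tau)}$ divides $\phi_\tau f_a$ for every term $\tau$ in column $a$, so $\hat y(M_af_af')=0$. Also $M_af''\in\im T_\ell$, so $\hat y(M_af'')=0$. The claim follows.

In particular, every $y\in Y$ vanishes on $I_\ell$. Therefore
\begin{equation}\label{contain}
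I_\ell\subseteq\im T_\ell .
\end{equation}

\smallskip\noindent\emph{Step 2: excluding low degrees on $Z$.}
Consider the module
\[
Q=\{v\in\F[z]^Z:\ M^Zv\in I\},\qquad Q_l=Q\cap V_l^Z .
\]
It is the projection of the polynomial kernel of $M$ onto the coordinates in $Z$. Since $M$ has rank $n$ and $I$ has rank $\rho$, the rank of $Q$ is $j=|Z|+\rho-n$. We show that $Q_{\theta+1}=0$.

Let $v=(v_W,v_Z)$ be a polynomial vector with $Mv=0$ and $v_Z\in V_{\theta+1}^Z$. No bound is assumed on the degree of $v_W$. Let $y\in Y$, let $f\in H_{\ell-1-\theta}$, and let $\tau$ be a term in a column $a\in Z$. Applying (\ref{deriv}) to $fv$ gives
\[
\phi_\tau v_af\,e_{i(\tau)}=-M^W\partial_\tau(fv_W)-M^Z\partial_\tau(fv_Z).
\]
The first summand on the right lies in $I$. The second lies in $\im T_\ell$, because $\partial_\tau(fv_Z)\in V_\ell^Z$. So $\hat y$ annihilates both, and $y_{i(\tau)}(\phi_\tau v_af)=0$. Hence $\phi_\tau v_a\in J_{i(\tau)}$ for every term $\tau$ in column $a$. If $v_a\ne0$, then (\ref{def-W}) holds with $f_a=v_a$, contrary to $a\in Z$. Thus $v_Z=0$.

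By Lemma~\ref{reduced} with the weights $w_a$, we conclude that
\begin{equation}\label{qi}
\dim Q_l=\sum_{i=1}^j(l-q_i)_+\quad(l\geq1),\qquad\text{where all }q_i\ge\theta+1\ge k .
\end{equation}

\smallskip\noindent\emph{Step 3: counting dimensions.}
For every $l\ge1$ we have $\im T_l\subseteq I_l+M^ZV_l^Z$. By (\ref{contain}), equality holds for $l=\ell$. Lemma~\ref{toeplitz} then gives
\begin{equation}\label{count}
n(l-1)+r_l\le\dim I_l+\dim V_l^Z-\dim Q_l,\quad\text{with equality for }l=\ell .
\end{equation}
Let $j'$ be the number of $i$ with $q_i\le\ell$. From $l=\ell$ to $l=\ell+1$, the three dimensions in (\ref{count}) grow by at most $\rho$, by exactly $|Z|$, and by exactly $j'$, respectively. Hence
\begin{equation}\label{slope}
r_{\ell+1}-r_\ell\le\rho+|Z|-j'-n=j-j' .
\end{equation}
On the other hand, Lemmas~\ref{toeplitz} and~\ref{columns} and the equality in (\ref{count}) yield
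\begin{align*}
n(k-1)+d_k&\le\trk T_k^W+\dim V_k^Z\\
&\le\dim I_\ell+\dim V_\ell^Z-(\ell-k)(\rho+|Z|)\\
&=n(\ell-1)+r_\ell+\dim Q_\ell-(\ell-k)(n+j).
\end{align*}
By (\ref{qi}), $\dim Q_\ell\le(\ell-k)j'$. Thus $d_k\le r_\ell-(\ell-k)(j-j')$, and (\ref{slope}) gives (\ref{key-eq}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Write $\mu=\mu(A,B)$. The first inequality in (\ref{main-eq}) follows from Lemma~\ref{known}. The second is trivial if $\mu=1$. Otherwise, apply Proposition~\ref{key} with $\ell=\mu-1$ and $k=\lfloor\ell/2\rfloor+1=\lceil\mu/2\rceil$. Since $r_{\ell+1}=h\ge r_\ell+1$, we obtain
\[
h\ge r_\ell+1\ge d_k+(\ell-k)+1=d_{\lceil\mu/2\rceil}+\lfloor\mu/2\rfloor .
\]
Hence $\mu\le\up$.

For the third inequality, let $q=\up$. We may assume $q\ge2$. Then (\ref{up-nu}) gives $1\le\lfloor q/2\rfloor\le m(\nu_1-\lceil q/2\rceil)$, so
\[
m\nu_1\ge q+(m-1)\lceil q/2\rceil\ge(m+1)q/2 .
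\]

Finally, let $k$ be the right side of (\ref{pieces}). As in \cite{zhang}, set the parameters of all edges outside the $p$ subgraphs to zero. The pieces decouple, and (\ref{main-eq}) applied to each gives $r_k\ge\sum_i\gk\C_k(A_i,B_i)=h$.
\end{proof}

The next example shows that single-input pieces can lose an unbounded factor. It adapts the logarithmic gap between confluent and splittable flows \cite{confluent}.

\begin{example}\label{tree}
Take a complete binary tree of state nodes of depth $D\ge1$, with edges directed towards the root. Give each of its $m=2^D$ leaves its own input. To each tree node $v$, attach $D$ pendant state nodes, each with a self-loop and an edge from $v$.

We build a linking of size $n$ in $\D_{3D+1}$. Say that a path has \emph{slot} $\sigma$ if it visits tree nodes of depth $i$ in layer $\sigma+i$. Two paths can meet in the tree only if they have the same slot. Reach each tree node of depth $i$ from a leaf below it in slot $1-i$. These paths are disjoint, since nodes of equal depth have disjoint subtrees. The paths to pendant nodes use the slots $2,\dots,2D+1$ and then follow the self-loop down to layer $1$. We route them backwards, starting at the root. A tree node inherits at most $D$ paths, in distinct slots, from its parent. It gives $D$ unused slots to its own pendant nodes and, unless it is a leaf, passes at most $D$ of these paths to each child. Hence $h=n$ and $\low\le3D+1$, and Theorem~\ref{main} gives $\mu(A,B)\le\up\le6D+1$.

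In any maximum cactus structure family, the member containing the root contains a path from a leaf to the root. It also contains all pendant nodes of this path, since they can be reached in no other way. So the best bound from Lemma~\ref{cactus} is at least $(D+1)^2$. This exceeds $\up$ by a factor of more than $(\log_2m)/6$.
\end{example}

\begin{remark}
The bound $\up$ comes from the same flow computation as $\low$. The integral minimum cost maximum flow in \cite[Theorem~2]{zhang} selects a minimum-weight basis of the gammoid on the input copies of $\D_n$, where $u_j^l$ has weight $l$. A minimum-weight basis of a matroid contains a basis of the set of elements of weight at most $k$, for every $k$. So exactly $d_k$ of the selected copies lie in the first $k$ layers, and (\ref{def-up}) can be read off in deterministic polynomial time. When a good splitting is known, as for a system made of several long disjoint stems of equal length, (\ref{pieces}) can improve on $\up(A,B)$.
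\end{remark}

\section{Tightness of the upper bound}

We now show that no bound depending only on the linking sizes improves on $\low$ or $\up$, for any sequence of these sizes.

\begin{theorem}\label{tight}
Let $(A,B)$ be a structured pair with $m$ inputs and $B\neq0$, and let $q$ be an integer with $\low\le q\le\up$. Then there is a structurally controllable pair $(A',B')$ with $h$ states and $m$ inputs that has the same $d_k$ as $(A,B)$ for all $k$, and satisfies $\mu(A',B')=q$.
\end{theorem}

\begin{proof}
Put $L=\lceil q/2\rceil$. By (\ref{up-nu}), we have $\nu_1\ge L$ and $\sum_{i\ge2}(\nu_i-L)_+\ge q-\nu_1\ge0$. Choose integers $a_2,\dots,a_m$ with
\[
0\le a_i\le(\nu_i-L)_+,\qquad\sum_{i\ge2}a_i=q-\nu_1,
\]
and put $L_i=\nu_i-a_i$. If $a_i>0$, then $L_i\le q\le2L_i$. The digraph $\G(A',B')$ consists of the following parts.
\begin{itemize}
\item A main stem $u_1\to x_1\to\dots\to x_q$.
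\item For each $i\ge2$ with $a_i=0$, a separate stem from $u_i$ with $L_i$ state nodes. The node $u_i$ is isolated if $L_i=0$.
\item For each $i\ge2$ with $a_i>0$, a cycle with nodes $c_{i,e}$ and edges $(c_{i,e},c_{i,e+1})$, where $e$ is taken modulo $L_i$. The input $u_i$ has edges to $c_{i,0},\dots,c_{i,a_i}$ and to $x_{q-L_i+1}$.
\end{itemize}
The number of state nodes is $q+\sum_{i\ge2}L_i=h$.

\smallskip\noindent\emph{The index.}
Let $b_i$ be column $i$ of $B'$. The vectors $(A')^lb_1$, $0\le l<q$, span the coordinates of the main stem. Modulo these coordinates, the other parts are decoupled, structurally controllable single-input systems of dimensions $L_i\le q$. Hence $\gk\C_q(A',B')=h$.

If $a_i=0$, then $(A')^{L_i}b_i=0$. If $a_i>0$, then $(A')^{L_i}$ acts as a scalar on the coordinates of the $i$th cycle. It also annihilates the unit vector of $x_{q-L_i+1}$, which is a multiple of $(A')^{q-L_i}b_1$. Thus, in this case,
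\[
(A')^{L_i}b_i\in\operatorname{span}\{b_i,\ (A')^{q-L_i}b_1\},\qquad q-L_i\le L_i .
\]
By induction on the exponent, the column space of $\C_k(A',B')$ is spanned by the $(A')^lb_1$ with $l<k$ and the $(A')^lb_i$ with $i\ge2$ and $l<L_i$. Its dimension is at most $k+h-q$, which is less than $h$ for $k<q$. So $\mu(A',B')=q$.

\smallskip\noindent\emph{Constructing linkings.}
It remains to verify (\ref{nu}) for $(A',B')$. It suffices to treat $1\le k\le\nu_1$, since at $k=\nu_1$ the value is the number of states. Each state node has at most one successor, so paths to layer $1$ with distinct starts and distinct ends are disjoint.

Link $u_1^1,\dots,u_1^k$ to $x_1^1,\dots,x_k^1$. If $a_i=0$ or $k\le L_i$, link the first $\min\{k,\nu_i\}$ copies of $u_i$ into its own stem, or into its own cycle through $c_{i,0}$. For each remaining $i$, put $s_i=\min\{a_i,k-L_i\}$. Since $\sum s_i\le q-\nu_1\le q-k$, we can allot to these inputs disjoint sets of $s_i$ nodes among $x_{k+1},\dots,x_q$. An allotted node $x_e$ is reached from the copy of $u_i$ in layer $e-q+L_i$. This layer lies in $[L_i]$, because $q\ge e>k>L_i\ge q-L_i$.

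Let $l_1<\dots<l_{L_i}$ be the layers in $[L_i+s_i]$ that $u_i$ has not yet used. Then $g\le l_g\le g+s_i$ for each $g\in[L_i]$. Let the path from $u_i^{l_g}$ enter the cycle at $c_{i,g+s_i-l_g}$. It ends at $c^1_{i,g+s_i-1}$, and these ends are distinct. Hence $u_i$ starts $L_i+s_i=\min\{k,\nu_i\}$ paths, as required.

\smallskip\noindent\emph{Bounding linkings.}
Take any linking of $\D_k$, and discard the at most $k$ paths that end in $\{x_1^1,\dots,x_k^1\}$. These include all paths from copies of $u_1$. We show that, for $i\ge2$, at most $\min\{k,\nu_i\}$ of the other paths start at copies of $u_i$. This is clear unless $a_i>0$ and $k>\nu_i$. In that case $L_i<k\le2L_i$.

At most $2L_i-k$ of these paths start in layers $l$ with $k-L_i<l\le L_i$. They include every path that ends at some $x_e^1$ with $e>k$, since such a path starts in layer $e-q+L_i$ and $q\le2L_i$. The rest start in a layer congruent modulo $L_i$ to one of $1,\dots,k-L_i$, and end in the cycle. Their ends lie among the nodes $c^1_{i,e}$ with $0\le e<k-L_i+a_i$. The total is therefore at most $(2L_i-k)+(k-L_i+a_i)=\nu_i$.
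\end{proof}

\begin{example}
For $(\nu_1,\nu_2)=(3,3)$ we have $\up=4$. The construction with $q=4$ gives a stem $u_1\to x_1\to x_2\to x_3\to x_4$, a cycle on two nodes $c_0,c_1$, and edges from $u_2$ to $c_0$, $c_1$ and $x_3$. In $\D_3$, the copies of $u_1$ are linked to $x_1^1,x_2^1,x_3^1$, and $u_2^1,u_2^2,u_2^3$ are linked to $c_1^1,x_4^1,c_0^1$. So $d_3=6$. However, $(A')^2b_2$ is a combination of $b_2$ and $(A')^2b_1$, and the SCOI is $4$.
\end{example}

The first corollary extends the exact single-input formula in Lemma~\ref{cactus} as far as the linking sizes allow.

\begin{corollary}\label{exact}
If $\nu_1\ge2\nu_2-2$, then $\mu(A,B)=\low$. If $\nu_1<2\nu_2-2$, some pair with the same linking sizes has SCOI larger than $\low$. Moreover, for each $m\ge1$, the maximum of $\mu(A,B)/\low$ over pairs with $m$ inputs is $2m/(m+1)$.
\end{corollary}

\begin{proof}
Put $q=\nu_1+1$ and $k=\lceil q/2\rceil=\lfloor\nu_1/2\rfloor+1\le\nu_1$. The right side of (\ref{up-nu}) is then $\nu_1-k+1$. So $\up>\low$ if and only if $\nu_2>k$, that is, $\nu_1<2\nu_2-2$. The first two claims now follow from Theorems~\ref{main} and~\ref{tight}. For $m$ disjoint stems with $m+1$ state nodes each, all $\nu_i$ equal $m+1$, and $q=2m$ satisfies (\ref{up-nu}). By Theorem~\ref{tight}, the ratio in (\ref{main-eq}) is attained.
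\end{proof}

The second corollary answers the question of \cite{poljak92}. It also shows that constant parameters make up for any gap within less than twice the horizon.

\begin{corollary}\label{poljak}
Let $n,k\ge1$. There is a structured pair with $n$ states and $r_k<d_k$ if and only if
\[
3\le k\le\tfrac23n-1,
\]
and two inputs then suffice. Moreover, every pair satisfies $r_{2k-2}\ge d_k$ for all $k\ge2$.
\end{corollary}

\begin{proof}
The last claim follows from Proposition~\ref{key} with $\ell=2k-2$.

Suppose $r_k<d_k$, and put $k'=\lfloor k/2\rfloor+1$. Since $r_k<h$, we have $r_{k+1}-r_k\ge1$. Proposition~\ref{key} gives
\[
d_k>r_k\ge d_{k'}+(k-k').
\]
So $k'<k$, which means $k\ge3$, and some increment of $(d_l)$ after $l=k'$ is at least $2$. By concavity, $d_{k'}\ge2k'$. Therefore
\[
n\ge d_k\ge k+k'+1=\lceil3(k+1)/2\rceil ,
\]
which gives $k\le2n/3-1$.

Conversely, let $3\le k\le2n/3-1$. Then $k'+1\le k$ and $k+k'+1\le n$. Two disjoint stems with $k$ and $k'+1$ state nodes have $\nu_1=k<2k'=2\nu_2-2$, so $\up\ge k+1$ by the proof of Corollary~\ref{exact}. Theorem~\ref{tight} gives a two-input pair with $k+k'+1$ states, $\low=k$ and SCOI $k+1$. It satisfies $r_k<d_k$, and adding isolated state nodes brings the number of states to $n$.
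\end{proof}

\section{Conclusions}

For structured systems with independent parameters, the values of the SCOI that are compatible with given linking sizes are exactly the integers from $\low$ to $\up$. One flow computation gives both ends, and their ratio is at most $2m/(m+1)$. Applied to subsystems, the upper bound extends the cactus bound of \cite{zhang} to pieces with several inputs. The same results show that time-varying parameters can enlarge the generic $k$-step reachable dimension precisely when $3\le k\le2n/3-1$. When $\low<\up$, locating the SCOI inside the interval requires information beyond the linking sizes, and we leave its deterministic computation open.

\end{document}
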